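# A Nonmonotone Trust-Region Method for Monotone Games with an Optimal Trade-Off between Residual Growth and Evaluation Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonmonotone acceptance rules often speed up Newton-type methods for equilibrium problems, but their theory usually shows only that they do no harm. We determine how far the residual must be allowed to rise. The setting is a monotone variational inequality with an $L$-Lipschitz Jacobian and a solution within distance $R$ of the starting point, where $L$ and $R$ are known. A method learns the residual at every trial point, but obtains the function vector and the Jacobian only where the residual is at most $K$ times its initial value. The worst case is taken over all dimensions, with no bound on the Jacobian itself. If $Q=LR^2/\varepsilon$ exceeds a constant and $K>1$, the number of evaluations needed to reach residual $\varepsilon$ has the exact order
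$$\Big(Q\big/\sqrt{K^2-1}\Big)^{1/2}+Q^{2/5}.$$
For $K=1$, which covers descent methods and the classical nonmonotone rules with any window length, there is no finite bound. The lower bounds hold for randomized methods. The upper bound is attained by a deterministic trust-region method that also converges quadratically to possibly nonisolated solutions under a local error bound. Corresponding results are proved for methods of every order $p\ge2$.

**Keywords** Generalized Nash equilibrium problem · Monotone variational inequality · Nonmonotone strategy · Trust-region algorithm · Evaluation complexity

## 1 Introduction

This paper asks whether nonmonotonicity is necessary for solving equilibrium problems efficiently, and how much of it is needed. The question is raised by the work of Galli, Kanzow and Sciandrone [7]. They combine the trust-region method of Tong and Qi [15] with the nonmonotone test of Toint [14] and apply it to the KKT residual of generalized Nash equilibrium problems (GNEPs). With a long window, the nonmonotone method performs clearly better in their experiments. Yet the two versions have the same convergence theory.

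This situation is typical. The complexity bounds for nonmonotone line searches in [2,8] recover those of monotone methods. It is also known that descent paths can be very long for particular nonconvex functions [10]. Neither fact says what an acceptance rule costs on a standard problem class when the search directions are chosen as well as possible.

We study this question for monotone variational inequalities, which describe the normalized equilibria of jointly convex GNEPs with a monotone pseudo-gradient. Such games have no potential in general, so the residual is the natural merit function. Without an acceptance rule, their complexity has recently been settled. Let $L$ be the Lipschitz constant of the Jacobian, $R$ a bound on the distance to a solution, $\varepsilon$ the target residual, and $Q=LR^2/\varepsilon$. The classical exponent $2/3$ of Monteiro and Svaiter [12] was lowered to $1/2$ in [4] and to $2/5$ in [11,18,19], with no logarithmic factor in [19]. Lower bounds of order $Q^{2/5}$ appear in [3,11,18]. These results do not restrict the residual at the points where derivatives are evaluated.

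We cap that residual at $K$ times its initial value and find the complexity for every $K$.

| Cap | Worst-case number of evaluations |
|---|---|
| $K=1$ | unbounded |
| $K=1+\delta$, $0<\delta\le1$ | $\Theta(\delta^{-1/4}Q^{1/2})$ |
| $2\le K\le Q^{1/5}$ | $\Theta((Q/K)^{1/2})$ |
| $K\ge Q^{1/5}$ | $\Theta(Q^{2/5})$ |

The rules in [7,9,14,17] never accept a point above the initial merit value. They therefore fall under the first row, whatever their memory. In the worst case, the decisive parameter is the height of the permitted increase. A fixed relative allowance gives the exponent $1/2$, and a method with the optimal exponent must let the residual grow by a factor of order $Q^{1/5}$.

The paper is organized as follows. Section 2 states the model, the main theorem and the algorithm. Section 3 analyses the algorithm, and Section 4 proves the lower bounds. Section 5 draws the consequences for GNEPs and existing acceptance rules. Section 6 contains some final remarks.

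Notation: $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map, $B_\Delta(x)$ is the closed ball of radius $\Delta$ around $x$, $N_\Omega$ is the normal cone of a convex set $\Omega$, and $\partial$ is the convex subdifferential. The $j$-th derivative of $F$ is $F^{(j)}$. A *mapping* $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. For a *method*, the word refers to the decrease of the residual.

## 2 Nonmonotone Methods

We consider the problem
$$0\in A(x):=F(x)+N_\Omega(x) \tag{1}$$
with solution set $X^*$. The residual of $x\in\Omega$ is
$$r(x):=\min\{\|g\|: g\in A(x)\}.$$
For $\Omega=\mathbb R^n$ this is $\|F(x)\|$. We fix an integer $p\ge2$; Newton-type methods correspond to $p=2$.

**Assumption 1**

(a) $\Omega\subseteq\mathbb R^n$ is closed and convex and contains the starting point $x_0$.

(b) $F$ is $p-1$ times continuously differentiable near $\Omega$ and monotone on $\Omega$.

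(c) $F^{(p-1)}$ is Lipschitz continuous on $\Omega$ with constant $L>0$.

(d) There is an $x^*\in X^*$ with $\|x_0-x^*\|\le R$, where $R>0$.

The Taylor polynomial $T_x$ of $F$ at $x$ of degree $p-1$ then satisfies
$$\|F(w)-T_x(w)\|\le L\|w-x\|^p\qquad\forall x,w\in\Omega. \tag{2}$$

### 2.1 The Evaluation Model

Let $K\in[1,\infty]$. A method is given $\Omega,x_0,L,R,\varepsilon,K$ and $F(x_0),\dots,F^{(p-1)}(x_0)$. It chooses queries $x_1,x_2,\ldots\in\Omega$, each an arbitrary measurable function of the earlier answers and a random seed. The answer to $x_l$ always contains the number $r(x_l)$. If
$$r(x_l)\le K\,r(x_0), \tag{3}$$
the query is *accepted*, and the answer also contains $F(x_l),\dots,F^{(p-1)}(x_l)$. For $K=\infty$ every query is accepted.

This is how a standard line search or trust-region method uses its evaluations: it computes the merit value at a trial point and builds a new model only after acceptance. Directions, step lengths, memory and arithmetic work are unrestricted. A point whose vector $F(x_l)$ is used to build later steps, as in a second-order correction, counts as an iterate and has to satisfy (3).

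Let $\mathcal E_K$ be the smallest number of queries within which some method finds a point with $r(x_l)\le\varepsilon$, with probability at least $1/2$, for every problem of every dimension that satisfies Assumption 1. Throughout, we write
$$Q:=\frac{LR^p}{\varepsilon},\qquad s:=\sqrt{K^2-1}.$$

**Theorem 1** *For every $p\ge2$ there are constants $c_p,C_p,Q_p>0$ such that the following holds for $Q\ge Q_p$. We have $\mathcal E_1=\infty$, and for every $K\in(1,\infty]$,*
$$c_p\Big[(Q/s)^{1/p}+Q^{2/(3p-1)}\Big]\le\mathcal E_K\le C_p\Big[(Q/s)^{1/p}+Q^{2/(3p-1)}\Big]. \tag{4}$$
*The upper bound is attained by a deterministic method all of whose queries are accepted.*

For $K=\infty$, (4) is the known result from [3,11,18,19]. The proof of Theorem 1 is completed at the end of Section 4.

### 2.2 The Nonmonotone Trust-Region Method

All steps of the method have the same form. Let $x\in\Omega$ and $\Delta>0$, and let $\Phi$ be the sum of a continuous mapping and the subdifferential of a finite convex function $\varphi$. The operation $\mathrm{Step}(x,\Delta,\Phi)$ finds a point $w$ with
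$$0\in T_x(w)+\Phi(w)+N_{\Omega\cap B_\Delta(x)}(w). \tag{5}$$
Such a point exists. Indeed, (5) is a fixed-point equation for a continuous self-map of $\Omega\cap B_\Delta(x)$, formed with the proximal map of $\varphi$ on this set, so Brouwer's theorem applies.

Since $x\in\Omega$ is interior to the ball, the normal vector in (5) has the form $v+\nu(w-x)$. Here $v\in N_\Omega(w)$, $\nu\ge0$, and $\nu=0$ unless $\|w-x\|=\Delta$. The operation queries $w$ and returns $(w,g)$ with $g:=F(w)+v\in A(w)$. By (2), there is a vector $\xi$ with
$$\xi\in g+\Phi(w)+\nu(w-x),\qquad\|\xi\|\le L\|w-x\|^p. \tag{6}$$
We also note that
$$\nu\langle w-x,w-w'\rangle\ge0\qquad\forall w'\in B_\Delta(x). \tag{7}$$

**Algorithm 1 (Nonmonotone Trust-Region Method)**

(S.0) Choose $K\in(1,\infty]$ and $\varepsilon\ge0$. Set $\rho:=14pR$, $z_0:=x_0$, $j:=0$.

(S.1) Set $\eta:=\eta_j:=r(z_j)$. If $\eta\le\varepsilon$: STOP.

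(S.2) Regularized Newton Step: Solve (5) with centre $z_j$, radius $4\rho$ and $\Phi(w)=2L\|w-z_j\|^{p-1}(w-z_j)$. If $6L\|w-z_j\|^p\le\eta$, query $w$, set $z_{j+1}:=w$, $j\leftarrow j+1$, and go to (S.1).

(S.3) Parameters: Set
$$P:=\frac{24L(80\rho)^p}{\eta},\qquad N:=\Big\lceil\max\big\{(P/s)^{1/p},\,(10^3p)^2P^{2/(3p-1)}\big\}\Big\rceil,$$
$$\lambda:=\frac{N\eta}{8\rho},\quad D:=\frac{2\eta}{\lambda}=\frac{16\rho}{N},\quad\Delta:=\frac{D}{\sqrt N},\quad\tau:=L(5D)^p,\quad\omega:=L\Delta^p.$$
Set $y_0:=z_j$, $a_0:=0$, $k:=0$, and let $g_0$ be the shortest vector in $A(z_j)$.

(S.4) Predictor: Define
$$\Phi_k(w):=\lambda(w-y_k)-a_k,\qquad h_k:=g_k-a_k,\qquad q_k:=y_k-h_k/\lambda,$$
and compute $(w,g):=\mathrm{Step}\big(y_k,\,5D,\,\Phi_k+2\tau\,\partial\|\cdot-q_k\|\big)$.

(S.5) Corrector: While $\|g+\Phi_k(w)\|>\omega$, replace $(w,g)$ by $\mathrm{Step}(w,\Delta,\Phi_k)$.

(S.6) Updates: Set $y_{k+1}:=w$, $g_{k+1}:=g$, $a_{k+1}:=a_k+(g-a_k)/N$, $k\leftarrow k+1$, and go to (S.4).

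As soon as a query $w$ in (S.4) or (S.5) has $r(w)\le\eta/2$, set $z_{j+1}:=w$, $j\leftarrow j+1$, and go to (S.1).

We call the work between $z_j$ and $z_{j+1}$ *stage* $j$. The loop (S.4)–(S.6) is an inexact proximal point method in which $a_k$ pulls the iterates back towards $z_j$. Anchoring was used for higher-order methods in [4]. Predicting the next proximal point from the previous residual is the idea behind [11,18,19], and we amortize the prediction errors in the spirit of [19]. Step (S.2) is the usual regularized tensor step, and its local analysis follows the familiar error bound pattern of [16].

Two features serve the cap (3). First, the predicted point $q_k$ is not used as a query, because its residual cannot be bounded without a bound on $F'$. It enters (S.4) through an exact penalty, which produces a point that is close to $q_k$ and also has a small residual. Second, $a_k$ is a running average of residual vectors. As a result, a small model error raises the residual only to second order, which accounts for the factor $\sqrt{K^2-1}$ in (4).

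## 3 Global and Local Convergence

Assumption 1 is in force throughout this section. We analyse the algorithm as if all queries were answered in full, and show along the way that they satisfy (3).

**Lemma 1** *If $d:=\operatorname{dist}(z_j,X^*)\le\rho$, then the point $w$ from (S.2) satisfies $\|w-z_j\|\le3d$ and $r(w)\le3L\|w-z_j\|^p$.*

*Proof* Let $t:=\|w-z_j\|$, and let $\bar x$ be a solution nearest to $z_j$. Monotonicity of $A$, (6) and (7) give
$$0\le\langle g,w-\bar x\rangle\le Lt^p(t+d)-2Lt^{p-1}(t^2-td)=Lt^p(3d-t).$$
Hence $t\le3d<4\rho$. So $\nu=0$, and (6) yields $\|g\|\le3Lt^p$. □

We turn to the inner loop. The choice of $N$ gives $N^p\ge P/s$ and $N^{(3p-1)/2}\ge\max\{P,P/s\}$. Since $\lambda\Delta=2\eta/\sqrt N$, it follows that
$$3\tau\le\frac{s\eta}{8},\qquad\sqrt N\,\omega\le\frac{\min\{1,s\}\,\eta}{24},\qquad\omega\le\frac{\lambda\Delta}{4}. \tag{8}$$

The operator $A+\Phi_k$ is strongly monotone with modulus $\lambda$, so it has a unique zero $\hat y_k$ [6, Theorem 2.3.3]. Put $d_k:=\|\hat y_k-q_k\|$. For $g\in A(w)$, we call $e:=g+\Phi_k(w)$ the *defect* of the pair $(w,g)$. Strong monotonicity gives
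$$\lambda\|w-\hat y_k\|^2\le\langle e,w-\hat y_k\rangle. \tag{9}$$
Moreover,
$$\|g-a_k\|^2+\lambda^2\|w-q_k\|^2\le\|h_k\|^2+\|e\|^2. \tag{10}$$
To see this, let $b:=g-a_k$, so that $b-h_k-e=-\lambda(w-q_k)$. The left side of (10) minus the right side equals
$$2\langle b-h_k,b-e\rangle=-2\lambda\langle g-g_k,w-y_k\rangle\le0.$$

**Lemma 2** *Suppose that $\|h_k\|\le2\eta$. Then (S.4) and (S.5) make at most $3+16d_k^2/\Delta^2$ queries in iteration $k$. Every pair $(w,g)$ they produce has defect $\|e\|\le3\tau$ and satisfies $\|w-\hat y_k\|\le4D$.*

*Proof* Applying (10) at $\hat y_k$ with $e=0$ gives $\|\hat y_k-y_k\|^2+d_k^2\le D^2$. Also $\|q_k-y_k\|\le D$.

Consider first the predictor. By (6), its defect is
$$e=\xi-2\tau u-\nu(w-y_k),\qquad\|\xi\|\le\tau,$$
where $u$ is a subgradient of $\|\cdot-q_k\|$ at $w$. The subgradient inequality, (7) and (9) imply
$$2\tau\big(\|w-q_k\|-d_k\big)\le2\tau\langle u,w-\hat y_k\rangle\le\tau\|w-\hat y_k\|\le\tau\big(\|w-q_k\|+d_k\big).$$
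Thus $\|w-q_k\|\le3d_k$. It follows that $\|w-\hat y_k\|\le4d_k$ and $\|w-y_k\|\le4D<5D$. Hence $\nu=0$ and $\|e\|\le3\tau$.

Now consider a corrector step from $w$, with defect $\|e\|>\omega$, to $w^+$. The new defect is
$$e^+=\xi-\nu(w^+-w),\qquad\|\xi\|\le\omega.$$
If $\nu=0$, then $\|e^+\|\le\omega<\|e\|$ and the loop ends. In this case $\|w^+-\hat y_k\|\le\omega/\lambda\le\Delta/4$ by (8) and (9).

If $\nu>0$, then $\|w^+-w\|=\Delta$, and strong monotonicity gives
$$\lambda\Delta^2\le\langle e^+-e,w^+-w\rangle\le(\omega-\nu\Delta+\|e\|)\Delta.$$
Therefore $\|e^+\|\le\omega+\nu\Delta\le\|e\|+2\omega-\lambda\Delta\le\|e\|$. So the defects never increase.

It remains to count the steps with $\nu>0$. If $\|w^+-\hat y_k\|\ge\Delta/4$, then (8) and (9) give
$$\nu\langle w^+-w,w^+-\hat y_k\rangle\le\omega\|w^+-\hat y_k\|-\lambda\|w^+-\hat y_k\|^2\le0,$$
and hence
$$\|w^+-\hat y_k\|^2\le\|w-\hat y_k\|^2-\Delta^2. \tag{11}$$
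If instead $\|w^+-\hat y_k\|<\Delta/4$, then the next step, if there is one, has $\nu=0$. Otherwise it would end at distance at least $3\Delta/4$ from $\hat y_k$, and (11) would hold for it with a negative right side.

Thus all corrector steps except at most the last two satisfy (11). The initial distance is at most $4d_k\le4D$, so both the count and the distance bound follow. □

The next result is the central step. It controls the cost, the residuals and the location of the queries of a whole stage.

**Lemma 3** *Suppose that stage $j$ reaches (S.3), that $P\ge1$, and that $\|z_j-x^*\|+72\rho/\sqrt N\le\rho$. Then the stage ends after at most $22N$ queries, and each of its queries $w$ satisfies*
$$r(w)\le K\eta,\qquad\|w-\bar x\|\le\|z_j-\bar x\|+72\rho/\sqrt N\quad\forall\bar x\in X^*.$$

*Proof* We analyse the iterations $k=0,\dots,2N-1$ without the exit test and show that $r(y_{2N})\le\eta/2$. The actual stage is then an initial part of this run. Note that $N\ge2$ because $P\ge1$.

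Define
$$H_0:=\eta,\qquad H_{k+1}:=(1-1/N)\sqrt{H_k^2+\omega^2}.$$
For $k\le2N$, (8) gives
$$H_k\ge(1-1/N)^{2N}\eta\ge\frac{\eta}{16},\qquad H_k^2\le(1-1/N)^{2k}\eta^2+\frac{\eta^2}{288}. \tag{12}$$
By (S.6), $h_{k+1}=(1-1/N)(g_{k+1}-a_k)$. The defect $e_k$ of $(y_{k+1},g_{k+1})$ in iteration $k$ has norm at most $\omega$. Induction with (10) therefore shows that
$$\|h_k\|\le H_k\le2\eta,\qquad\|g_{k+1}-a_k\|\le\sqrt{H_k^2+\omega^2}.$$
In particular, Lemma 2 applies in every iteration.

*Residuals.* We may assume $K<\infty$. The last estimate and (12) yield
$$\|a_{k+1}\|+H_{k+1}\le\|a_k\|+\sqrt{H_k^2+\omega^2}\le\|a_k\|+H_k+8\omega^2/\eta.$$
Summing and using (8), we get
$$\|a_k\|+H_k\le\eta+\tfrac1{36}\min\{1,s^2\}\,\eta.$$
Let $(w,g)$ be any pair produced in iteration $k$. Its defect is at most $3\tau\le s\eta/8$. So (10) and (12) give
$$\|g\|\le\|a_k\|+\sqrt{H_k^2+(s\eta/8)^2}\le\|a_k\|+H_k+\tfrac18\min\{s,s^2\}\,\eta\le\eta+\tfrac13\min\{s,s^2\}\,\eta.$$
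Since $K-1=s^2/(K+1)\ge s^2/(2+s)\ge\frac13\min\{s,s^2\}$, we obtain $r(w)\le K\eta$.

*Distances.* Put $\tilde y_k:=y_k+Na_k/\lambda$. Then $\tilde y_0=z_j$ and $\tilde y_{k+1}-\tilde y_k=e_k/\lambda$. Fix $\bar x\in X^*$ and let
$$m_k:=\max\{\|y_k-\bar x\|,\|\tilde y_k-\bar x\|\}.$$
The point $\hat y_k$ is the image of
$$y_k+a_k/\lambda=(1-1/N)y_k+\tilde y_k/N$$
under the resolvent $(I+A/\lambda)^{-1}$. The resolvent is nonexpansive and fixes $\bar x$, so $\|\hat y_k-\bar x\|\le m_k$. By (9), $\|y_{k+1}-\hat y_k\|\le\omega/\lambda$. Hence $m_{k+1}\le m_k+\omega/\lambda$, and for $k\le2N$,
$$m_k\le\|z_j-\bar x\|+N\Delta/2=\|z_j-\bar x\|+8\rho/\sqrt N.$$
Every query of iteration $k$ lies within $4D=64\rho/N$ of $\hat y_k$. This proves the distance bound.

*Termination.* Taking $\bar x=x^*$ gives $m_{2N}\le\rho$. Therefore
$$\|a_{2N}\|=\frac{\lambda}{N}\|\tilde y_{2N}-y_{2N}\|\le\frac{2\lambda\rho}{N}=\frac{\eta}{4}.$$
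By (12), $H_{2N}^2\le(\exp(-4)+1/288)\eta^2\le\eta^2/16$. Thus $r(y_{2N})\le\|a_{2N}\|+\|h_{2N}\|\le\eta/2$.

*Cost.* By (10),
$$\lambda^2\|y_{k+1}-q_k\|^2\le\|h_k\|^2-\|h_{k+1}\|^2+\omega^2.$$
Together with $d_k\le\|y_{k+1}-q_k\|+\omega/\lambda$, this gives
$$\lambda^2\sum_{k<2N}d_k^2\le2\eta^2+8N\omega^2\le4\eta^2=\lambda^2N\Delta^2.$$
Lemma 2 now bounds the number of queries by $6N+16N$. □

**Theorem 2** *Let Assumption 1 hold and let $K\in(1,\infty]$. Then Algorithm 1 is well defined and has the following properties.*

*(a) Every query $x_l$ satisfies $r(x_l)\le Kr(x_0)$ and $r(x_l)\le2K\min_{0\le i<l}r(x_i)$.*

*(b) If $\varepsilon>0$ and $Q\ge1$, the algorithm stops after at most $C_p[(Q/s)^{1/p}+Q^{2/(3p-1)}]$ queries.*

*(c) If $\varepsilon=0$ and the algorithm does not stop, the queries converge to some $x_\infty\in X^*$. If, in addition, $\operatorname{dist}(x,X^*)\le\gamma\,r(x)$ for some $\gamma>0$ and all $x\in\Omega$ near $x_\infty$, then the convergence has Q-order at least $p$.*

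*Proof* Define
$$\bar\eta:=6L(3R)^p,\qquad\delta_j:=3R\,2^{-j/p}+\frac{72\rho}{10^3p}\,2^{-j/(3p-1)}.$$
Since $1-2^{-t}\ge t/2$ on $[0,1]$, we have
$$R+\sum_{j\ge0}\delta_j\le R+6pR+\rho/2\le\rho. \tag{13}$$
We show by induction that stage $j$ is finite, that $\eta_{j+1}\le\min\{\eta_j/2,\,2^{-j-1}\bar\eta\}$, and that its queries satisfy
$$r(w)\le K\eta_j,\qquad\|w-\bar x\|\le\|z_j-\bar x\|+\delta_j\quad\forall\bar x\in X^*. \tag{14}$$
By the induction hypothesis and (13), $\|z_j-x^*\|+\delta_j\le\rho$. So Lemma 1 applies. Let $t$ be the length of the step in (S.2). For $j=0$ we have $t\le3R$, and for $j\ge1$ we have $\eta_j\le2^{-j}\bar\eta$. In both cases,
$$\min\{6Lt^p,\eta_j\}\le2^{-j}\bar\eta.$$
If the test in (S.2) holds, then $t\le3R\,2^{-j/p}$ and $\eta_{j+1}\le3Lt^p$, which proves the claims. If it fails, then $\eta_j\le2^{-j}\bar\eta$. Hence $P\ge2^j$ and $72\rho/\sqrt N\le\delta_j$, and the claims follow from Lemma 3.

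(a) A query in stage $j$ has residual at most $K\eta_j\le K\eta_0$. The starting point and all earlier queries have residual larger than $\eta_j/2$, because a stage ends at the first point that halves its initial residual.

(b) Every executed stage has $\eta_j>\varepsilon$, and $\eta_{j+1}\le\eta_j/2$. The costs $22N$ from Lemma 3 are therefore bounded by two geometric series, whose sums are of order $(Q/s)^{1/p}$ and $Q^{2/(3p-1)}$. The stages that end in (S.2) cost one query each, and there are at most $1+\log_2(\bar\eta/\varepsilon)$ of them. This term is absorbed by the second series.

(c) The sequence $\{z_j\}$ is bounded, $\eta_j\to0$, and the graph of $A$ is closed. So $\{z_j\}$ has an accumulation point $x_\infty\in X^*$. Since $\sum_j\delta_j<\infty$, (14) with $\bar x=x_\infty$ shows that the whole sequence of queries converges to $x_\infty$.

Now assume the error bound, and let $\theta_j:=\operatorname{dist}(z_j,X^*)$. For large $j$, Lemma 1 gives $t\le3\theta_j\le3\gamma\eta_j$. As $p\ge2$, the test in (S.2) eventually always holds. From then on each stage consists of one query, and
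$$\theta_{j+1}\le\gamma\eta_{j+1}\le3\gamma L(3\theta_j)^p.$$
In particular $\theta_{j+1}\le\theta_j/2$ for large $j$. Summing the remaining steps gives $\theta_j\le\|z_j-x_\infty\|\le6\theta_j$, and the assertion follows. □

## 4 Lower Bounds

We construct a game whose residual has a narrow valley with an almost level floor. The valley bends $M$ times, each time in a new hidden direction. One further, large bend prevents a jump over the level part. Hiding information in random directions is a standard technique [1,13]. Here, however, a single unrestricted evaluation beyond the bends would reveal all directions at once. The difficulty is caused entirely by the acceptance test.

Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. Let
$$\chi_p:=\max\{1,\sup|\chi^{(p)}|\},\qquad\kappa_p:=8^{p+1}\chi_p.$$
The following elementary lemma limits what rejected queries can reveal.

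**Lemma 4** *Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^d$. Let $y^1,\dots,y^m\in\mathbb R^d$, $m<d$, where each $y^k$ is a measurable function of the numbers $\langle y^l,u\rangle$, $l<k$. Then the probability that some $y^k\ne0$ satisfies $\langle y^k,u\rangle\ge\|y^k\|/2$ is at most $4m/(d-m)$.*

*Proof* Apply the Gram–Schmidt process, adding a unit vector by a fixed rule whenever $y^k$ is in the span already built. This gives orthonormal vectors $e_1,\dots,e_m$ whose span contains all $y^k$, and $e_k$ is a function of $\langle e_l,u\rangle$, $l<k$. Conditionally on these numbers, the component of $u$ orthogonal to $e_1,\dots,e_{k-1}$ is rotation invariant in a space of dimension $d-k+1$; this follows by induction on $k$. Hence $\mathbb E\langle e_k,u\rangle^2\le1/(d-m)$. The event in question implies $\sum_k\langle e_k,u\rangle^2\ge1/4$, and Markov's inequality completes the proof. □

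**Theorem 3** *Let $1\le K<\infty$, and let $d>M\ge1$ be integers such that*
$$Q\ge\kappa_p\max\{K,\,sM^p\}. \tag{15}$$
*There is a random, strongly monotone $C^\infty$ mapping $F$ on $\Omega=\mathbb R^{1+(M+1)d}$ that satisfies Assumption 1 with $x_0=0$ and $r(x_0)=2\varepsilon$, and has the following property. For every method, the probability that one of the first $M$ queries has residual at most $\varepsilon$ is at most $4M(M+1)/(d-M)$.*

*Proof* Put $\eta:=2\varepsilon$. Define breakpoints and amplitudes by
$$\sigma_i:=\frac{iR}{8M}\ \ (0\le i\le M),\qquad\sigma_{M+1}:=\frac R4,\qquad\alpha_i:=\frac{L(\sigma_i-\sigma_{i-1})^p}{\chi_p}\ \ (1\le i\le M+1).$$
All amplitudes are positive, and (15) says that
$$\alpha_1=\dots=\alpha_M\ge4s\eta,\qquad\alpha_{M+1}\ge4K\eta. \tag{16}$$
Let $u_1,\dots,u_{M+1}$ be independent and uniformly distributed on the unit sphere of $\mathbb R^d$. With $\mu:=\min\{\varepsilon/R,\ \alpha_1^2/(4\eta R)\}$, set
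$$f(t):=-\eta+\mu t+\eta\,\chi\Big(\frac{4t}{R}-1\Big),\qquad b_i(t):=\alpha_i\,\chi\Big(\frac{t-\sigma_{i-1}}{\sigma_i-\sigma_{i-1}}\Big)u_i.$$
Write $b=(b_1,\dots,b_{M+1})$ and $x=(t,y)$, where $y=(y_1,\dots,y_{M+1})$ and $y_i\in\mathbb R^d$. Define
$$F(t,y):=\big(f(t),\ \Lambda y-b(t)\big),\qquad\Lambda:=\max\Big\{\frac{\sup\|b'\|^2}{\mu},\ \frac{2\sup\|b\|}{R}\Big\}. \tag{17}$$
The number $\Lambda$ does not depend on the $u_i$.

We first verify Assumption 1. For $v=(v_0,v_1)$, Young's inequality gives
$$\langle v,F'(x)v\rangle\ge\mu v_0^2+\Lambda\|v_1\|^2-\|b'(t)\|\,|v_0|\,\|v_1\|\ge\frac\mu2v_0^2+\frac\Lambda2\|v_1\|^2.$$
So $F$ is strongly monotone. Since $p\ge2$, the norm of $F^{(p)}(x)$ equals that of $(f^{(p)}(t),b^{(p)}(t))$. At each $t$, at most one of $f^{(p)},b_1^{(p)},\dots,b_{M+1}^{(p)}$ is nonzero. Each is bounded by $L$, by (15) and the definition of $\alpha_i$. Finally, $f$ has a zero $t^*\in(R/4,R/2)$, and the solution $(t^*,b(t^*)/\Lambda)$ has norm at most $R$. We have $F(0)=(-\eta,0)$, and the derivatives at $0$ do not depend on the $u_i$.

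Next we examine the accepted points. For $t\le R/4$ we have $f(t)\le-\eta+\mu R/4$, and so
$$|f(t)|>\varepsilon,\qquad f(t)^2\ge\eta^2-\alpha_1^2/8. \tag{18}$$
Say that $x$ *guesses* $u_i$ if $y_i\ne0$ and $\langle y_i,u_i\rangle\ge\|y_i\|/2$. This is the case whenever $\|\Lambda y_i-\alpha_iu_i\|\le\alpha_i/2$. We claim that, for $1\le k\le M$,
$$\text{an accepted point with }t\ge\sigma_k\text{ guesses some }u_i\text{ with }i\ge k. \tag{19}$$
If $t\ge R/4$, then $\|\Lambda y_{M+1}-\alpha_{M+1}u_{M+1}\|\le K\eta\le\alpha_{M+1}/2$. If $\sigma_k\le t<R/4$, then (16) and (18) give
$$\|\Lambda y_k-\alpha_ku_k\|^2\le K^2\eta^2-f(t)^2\le s^2\eta^2+\alpha_k^2/8\le\alpha_k^2/4.$$
This proves (19).

Now run the method with modified answers. Its $k$-th query $(t^k,y^k)$, $k\le M$, receives the true answer if $t^k<\sigma_k$, and only the residual otherwise. In the first case the answer involves only $u_1,\dots,u_k$. In the second case it involves each $u_i$ only through $\langle y_i^k,u_i\rangle$, because $\|u_i\|=1$.

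Fix $i\le M+1$, and condition on the random seed and on all $u_l$ with $l\ne i$. The blocks $y_i^k$ with $k\le\min\{i,M\}$ then satisfy the hypothesis of Lemma 4. Take a union bound over $i$. Except on an event of probability at most $4M(M+1)/(d-M)$, there is no $k\le M$ for which the $k$-th query guesses some $u_i$ with $i\ge k$.

Outside this event, (19) shows that every query with $t^k\ge\sigma_k$ violates (3). The modified answers are then the true ones, so the two runs coincide. A query with residual at most $\varepsilon$ would be accepted and, by (18), would have $t^k>R/4\ge\sigma_k$. Hence no such query occurs. □

The second term in (4) does not depend on the acceptance test. Its order is known [3,11,18]; a proof in our model is given in the appendix for completeness.

**Proposition 1** *There is a constant $\kappa_p'$ such that $\mathcal E_\infty\ge m$ for every integer $m\ge1$ with $Q>\kappa_p'\,m^{(3p-1)/2}$.*

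*Proof of Theorem 1* The upper bound follows from Theorem 2 (a) and (b). Let $Q_p:=2\max\{\kappa_p,\kappa_p'\}$. Since $\mathcal E_K\ge\mathcal E_\infty$, Proposition 1 gives a lower bound of order $Q^{2/(3p-1)}$.

For $d=20M^2$, the probability in Theorem 3 is less than $1/2$. Every method therefore succeeds with probability less than $1/2$ on some realization of $F$. Thus $\mathcal E_K\ge M+1$ whenever (15) holds. For $K=1$ we have $s=0$, so (15) holds for every $M$, and $\mathcal E_1=\infty$.

If $1<K\le Q/\kappa_p$, we take $M=\lfloor(Q/(\kappa_ps))^{1/p}\rfloor\ge1$ and obtain $\mathcal E_K\ge(Q/(\kappa_ps))^{1/p}$. If $K>Q/\kappa_p$, then $K>2$, so $s\ge K/2$ and $Q/s\le2\kappa_p$. In this case the first term in (4) is absorbed by the second. □

## 5 Application to Generalized Nash Equilibrium Problems

Consider a game in which player $i$ solves
$$\min_{x^i}\ \theta_i(x^i,x^{-i})\quad\text{s.t.}\quad c(x^i,x^{-i})\le0.$$
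Assume that the shared constraint functions are convex and continuously differentiable and admit a Slater point. Put
$$\Omega:=\{x:c(x)\le0\},\qquad F(x):=\big(\nabla_{x^i}\theta_i(x)\big)_i.$$
If $F$ is monotone, the solutions of (1) are generalized Nash equilibria, namely the normalized ones [5]. For $x\in\Omega$,
$$r(x)=\min\big\{\|F(x)+c'(x)^T\pi\|:\ \pi\ge0,\ \pi^Tc(x)=0\big\}$$
is the KKT residual with the best common multiplier. Under Assumption 1, Theorem 2 gives convergence to an equilibrium with the optimal evaluation count for the chosen cap. Its local rate needs only the error bound, so the solutions may be nonisolated and strict complementarity may fail.

The mapping (17) is the pseudo-gradient of the unconstrained two-player game
$$\theta_1(t,y)=\int_0^tf(\sigma)\,d\sigma,\qquad\theta_2(t,y)=\frac\Lambda2\|y\|^2-\langle b(t),y\rangle.$$
Without constraints, the KKT reformulation in [7] is just $F(x)=0$, with merit function $\Psi=\frac12\|F\|^2$. Strong monotonicity gives a unique equilibrium and a global error bound. It also rules out nonoptimal stationary points of $\Psi$.

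**Corollary 1** *Consider a deterministic method that evaluates $F$ and its derivatives up to order $p-1$ at its iterates, keeps $\Psi\le\Psi(x_0)$ there, and uses only the value of $\Psi$ at other trial points. Fix $L,R,\varepsilon$ with $Q\ge\kappa_p$. For every $M$ there is a strongly monotone two-player game satisfying Assumption 1 on which the method does not halve the initial residual $2\varepsilon$ within $M$ evaluations.*

This is Theorem 3 with $K=1$ and $d=20M^2$. It covers the monotone method of [15]. It also covers the nonmonotone method of [7] for every window length, since [7, Lemma 2] and the negativity of the predicted reductions give $\Psi(x_k)\le\Psi(x_0)$. The same holds for the line search rules of [9,17] applied to $\Psi$.

For fixed $L,R,\varepsilon$, the games in Corollary 1 have dimension $O(M^3)$ and $\sup\|F'\|=O(M^{2p})$, so their size and stiffness grow only polynomially. For any fixed $K>1$, Algorithm 1 reaches residual $\varepsilon$ on all of them with a number of evaluations independent of $M$.

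**Corollary 2** *Let $Q\ge Q_p$. Suppose that a deterministic method with unrestricted evaluations reaches residual $\varepsilon$ within $CQ^{2/(3p-1)}$ queries for every problem satisfying Assumption 1. If all its queries satisfy (3) for some $K\ge1$, then*
$$K\ge(c_p/C)^p\,Q^{(p-1)/(3p-1)}.$$

*Proof* The method works unchanged under the cap $K$. Theorem 1 gives $K>1$ and $c_p(Q/K)^{1/p}\le CQ^{2/(3p-1)}$. □

Two variations of the acceptance test are also covered by our results.

*Remark 1* One may compare a trial point with the best residual found so far instead of $r(x_0)$. This test is stricter, so the lower bounds remain valid. For $K\ge3$, Algorithm 1 with parameter $K/2$ passes it by Theorem 2 (a). Hence (4) also holds for this test when $K\ge3$, with different constants.

*Remark 2* Changing the norm in the merit function does not help in finite precision. Fix a norm $|\cdot|$ on each $\mathbb R^n$ and an integer $B$. Accept $x$ if $|F(x)|\le K|F(x_0)|$, and let a rejected query return any $B$ bits determined by $F$ and $x$, such as a floating-point value of $|F(x)|$.

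Rotate (17) so that $F(x_0)$ maximizes $\|v\|/|v|$ over $v\ne0$. Acceptance in the new norm then implies (3). By guessing the returned bits, a method in our model reproduces $M$ queries of the new method with probability at least $2^{-BM}$. So the new method succeeds with probability at most $2^{BM}\cdot4M(M+1)/(d-M)$. This is less than $1/2$ for large $d$, and more than $M$ queries are still needed under (15).

## 6 Conclusions

For smooth monotone variational inequalities, we have determined the dimension-free evaluation complexity under every cap on the growth of the residual, up to constants depending only on the order $p$. Without a bound on the Jacobian, some increase above the initial residual is necessary for any finite guarantee, and any fixed relative allowance is sufficient. For Newton-type methods, raising the cap $K\ge2$ saves a factor of order $\sqrt K$ until the unrestricted optimum is reached at $K\approx Q^{1/5}$.

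These are worst-case statements about evaluations. We have not counted the cost of the subproblems, optimized the constants, or tested the method numerically. Algorithm 1 needs $L$ and $R$, and its guarantees do not extend to general player-convex GNEPs. The sharp dependence on $K$ as $K\downarrow1$ for the stricter test in Remark 1 remains open.

## A Proof of Proposition 1

Let $S(\zeta_1,\zeta_2):=(\zeta_2,-\zeta_1)$, and define $G:\mathbb R^2\to\mathbb R^2$ by $G(0):=0$ and
$$G(\zeta):=\chi(\|\zeta\|-2)\,S\zeta+C\,\chi\Big(\frac{\|\zeta\|-1}{3}\Big)\frac{\zeta}{\|\zeta\|}.$$
The Jacobian of the first term is skew-symmetric outside the annulus $2\le\|\zeta\|\le3$. The Jacobian of the second term is symmetric positive semidefinite everywhere and positive definite on this annulus. So $G$ is monotone for a sufficiently large absolute constant $C$. Moreover, $G$ is smooth, vanishes on the unit disc, has a bounded $p$-th derivative, and satisfies $\|G(\zeta)-S\zeta\|\le C_0:=C+3$.

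Split $\mathbb R^{2md}$ into $2m$ blocks of dimension $d$. Let $u_1,v_1,\dots,u_m,v_m$ be independent uniform unit vectors, each in its own block. Put $\ell:=(C_0+2)m$ and
$$\xi_0:=\ell,\qquad\xi_i(x):=\langle u_i,x\rangle,\qquad\zeta^i(x):=\big(\xi_i(x)-\xi_{i-1}(x),\ \langle v_i,x\rangle\big)\quad(1\le i\le m).$$
Let $B_i$ be the linear part of the affine map $\zeta^i$, and define
$$\tilde F(x):=\sum_{i=1}^mB_i^TG\big(\zeta^i(x)\big).$$
This mapping is monotone and vanishes at $x^*:=\ell\sum_iu_i$, which has norm $\ell\sqrt m$. The matrix obtained by stacking the $B_i$ has norm at most $2$, and $G$ acts blockwise. Hence
$$\|\tilde F^{(p)}\|\le\tilde L:=2^{p+1}\sup\|G^{(p)}\|.$$

Take $x_0=0$ and $\Omega=B_{2\|x^*\|}(0)$. If $x$ is a boundary point and $g=\tilde F(x)+\nu x$ with $\nu\ge0$, then
$$3\|x^*\|\,\|g\|\ge\langle g,x-x^*\rangle\ge\nu\|x\|\,\|x^*\|.$$
So $\|\tilde F(x)\|\le4\|g\|$, and $r(x)\ge\|\tilde F(x)\|/4$ on all of $\Omega$. If $|\xi_m(x)|\le1$, then
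$$\sum_{i=1}^m\langle v_i,\tilde F(x)\rangle\ge\ell-\xi_m(x)-mC_0\ge m,$$
and therefore $r(x)\ge\sqrt m/4$.

Run a method with modified answers: for $k=0,\dots,m-1$, the point $x_k$ is answered using only the first $k+1$ terms of $\tilde F$. Then $x_k$ is independent of $u_i,v_i$ for $i>k$. Since $\|x_k\|\le2\ell\sqrt m$, Chebyshev's inequality shows that, for large $d$, with probability greater than $1/2$,
$$|\langle u_i,x_k\rangle|\le\tfrac13,\qquad|\langle v_i,x_k\rangle|\le\tfrac13\qquad\text{for all }0\le k<i\le m.$$
On this event, $\|\zeta^i(x_k)\|<1$ for $i\ge k+2$. The omitted terms vanish near $x_k$, so the modified run is the true run. Also $r(x_k)\ge\sqrt m/4$ for all $k\le m-1$.

Finally, let $\vartheta:=R/(\ell\sqrt m)$, and consider
$$F(x):=\frac{L\vartheta^p}{\tilde L}\,\tilde F(x/\vartheta)\qquad\text{on }\vartheta\Omega.$$
This problem satisfies Assumption 1. With probability greater than $1/2$, the points $x_0,\dots,x_{m-1}$ all have residual at least
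$$\frac{LR^p}{\kappa_p'\,m^{(3p-1)/2}},\qquad\kappa_p':=4\tilde L(C_0+2)^p.$$
By hypothesis, this exceeds $\varepsilon$. Hence $m-1$ queries do not suffice. □
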